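# A SHARP GEOMETRIC THRESHOLD FOR RELAXED COCOERCIVE LIPSCHITZ VARIATIONAL INEQUALITIES ON BOUNDED CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Variational inequalities with a relaxed $(u,v)$-cocoercive, $\mu$-Lipschitz mapping are usually studied under the condition $v>u\mu^2$, which forces strong monotonicity. We show that the range beyond this condition is governed by the shape of the constraint set. To every noncompact bounded closed convex subset $C$ of a real Hilbert space we attach a number $\rho(C)\in[0,1]$. If $v>u\mu^2-\rho(C)\mu$, the solution set is nonempty and compact for every such mapping. If the reverse strict inequality holds, it is noncompact for some mapping. For an infinite-dimensional ellipsoid with essential condition number $\kappa$ we obtain $\rho(C)=2\sqrt\kappa/(1+\kappa)$, and below the threshold even approximate solutions can fail to exist. The same number gives the threshold for computation over the class of sublevel sets of smooth strongly convex functions with condition number $\kappa$, for mappings defined on the whole space. Above the threshold, $O(\log^2(1/\varepsilon))$ evaluations give residual $\varepsilon$, independently of the dimension. Below it, on certain ellipsoids, deterministic algorithms need exponentially many evaluations in the dimension to reach a fixed accuracy. The case of equality is not treated.

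*Key words and phrases.* variational inequality; relaxed cocoercive mapping; nonmonotone mapping; measure of noncompactness; oracle complexity.

## 1. INTRODUCTION

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$ and normal cone $N_Cx$ at $x\in C$. For $A:C\to H$, we write $VI(C,A)$ for the set of $x\in C$ satisfying

$$\langle Ax,y-x\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$

Fix $u,v,\mu>0$. For $X\subset H$, let $\mathcal A(X)$ be the class of $\mu$-Lipschitz, relaxed $(u,v)$-cocoercive mappings $A:X\to H$. These are the mappings such that, for all $x,y\in X$,

$$\|Ax-Ay\|\le\mu\|x-y\|,\qquad \langle Ax-Ay,x-y\rangle\ge-u\|Ax-Ay\|^2+v\|x-y\|^2.\tag{1.2}$$

The appeal of (1.2) is that it admits nonmonotone mappings. Projection and viscosity methods for this class were studied by Verma [1], Qin et al. [2] and many others. Our starting point is the theorem of Yuan [3], who approximates a point of $VI(C,A)$ that is fixed by finitely many nonexpansive mappings. He makes the customary assumption $v>u\mu^2$. Under it, however, $A$ is strongly monotone and $VI(C,A)$ is a single point, as Saeidi [4] pointed out. The nonmonotone members of the class occur only when

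$$\sigma:=\frac{u\mu^2-v}{\mu}\tag{1.3}$$

is positive. We ask how large $\sigma$ may be.

The classical existence theorems of Browder [5], Hartman and Stampacchia [6] and Brezis [7] require monotonicity or pseudomonotonicity. Both can fail when $\sigma>0$. Some hypothesis is needed, since (1.1) can be unsolvable for a continuous affine mapping on a ball [8]; see also [9]. Recent algorithms for nonmonotone inclusions impose cohypomonotonicity or a weak Minty condition on the sum $A+N_C$ [10], or offset the defect of one summand by a quadratic inequality for the other [11]. Such conditions do not follow from (1.2); see Remark 3.7. Anagnostides, Panageas and Yan [12] solve affine problems on finite-dimensional Euclidean balls without a Minty condition.

We define the *roundness* $\rho(C)\in[0,1]$ of a noncompact bounded closed convex set and put $\rho_\kappa=2\sqrt\kappa/(1+\kappa)$. Our results are as follows.

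- If $\sigma<\rho(C)$, then $VI(C,A)$ is nonempty and compact for every $A\in\mathcal A(C)$. If $\sigma>\rho(C)$, this statement is false (Theorem 3.1).
- For infinite-dimensional ellipsoids, $\rho(C)=\rho_\kappa$, where $\kappa$ is the essential condition number. Here $\rho(C)$ is also the threshold for mere existence (Corollary 3.4). In particular, on a ball the condition $v>u\mu^2$ can be replaced by $v>u\mu^2-\mu$.
- Let $C$ be a sublevel set of a smooth strongly convex function with condition number $\kappa$, and let $A\in\mathcal A(H)$. If $\sigma<\rho_\kappa$, then residual $\varepsilon$ costs $O(\log^2(1/\varepsilon))$ evaluations in any dimension (Theorem 3.5). If $\sigma>\rho_\kappa$, a fixed accuracy can cost deterministic algorithms exponentially many evaluations (Theorem 3.3).

Corollary 3.6 applies the method to the common element problem of [3].

Several ingredients are borrowed. The number $\rho_\kappa$ is Gustafson's cosine of a positive operator [13]. The principle that two angles with sum less than $\pi$ prevent cancellation underlies the small angle theorem of Chen et al. [14]. Our continuation argument adapts the theory of stably solvable and $0$-epi maps [15, 16]. The algorithm combines Campanato's near operators [17] with a multiplier search familiar from trust-region methods [18], and the counterexamples use a slowly turning spiral, as in the theory of near-isometries [19]. The point specific to (1.1) is that a normal cone, although neither strongly monotone nor cocoercive, can have an acute angle once finite-dimensional effects are discarded. This angle determines the threshold.

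## 2. PRELIMINARIES

We denote weak convergence by $\rightharpoonup$. When a pair $x,y$ is understood, we write $\Delta x=x-y$ and $\Delta F=Fx-Fy$. The *residual* of $x\in C$ is

$$\operatorname{res}(x)=\|x-P_C(x-Ax)\|.$$

It is $(2+\mu)$-Lipschitz and vanishes exactly on $VI(C,A)$. If $x'=P_C(x-Ax)$ and $y=x-x'+Ax'-Ax$, then

$$y\in Ax'+N_Cx',\qquad\|y\|\le(1+\mu)\operatorname{res}(x).\tag{2.1}$$

If $a_k\rightharpoonup a$, $b_k\rightharpoonup b$ and $\langle a_k-a,b_k-b\rangle\to L$, then expanding the inner product gives

$$\lim_{k\to\infty}\lim_{j\to\infty}\langle a_k-a_j,b_k-b_j\rangle=2L.\tag{2.2}$$

**Definition 2.1.** Let $C$ be bounded and noncompact. A *normal sequence with cosine $c$* consists of $x_k\in C$ and $p_k\in N_Cx_k$ such that $x_k\rightharpoonup x$, $p_k\rightharpoonup p$ and

$$\|x_k-x\|\to\alpha>0,\qquad\|p_k-p\|\to\beta>0,\qquad\langle p_k-p,x_k-x\rangle\to c\alpha\beta.$$

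The *roundness* $\rho(C)$ is the infimum of the cosines of all normal sequences.

By (2.2) and the monotonicity of $N_C$, every cosine lies in $[0,1]$. To see that normal sequences exist, choose $y_k\in C$ with $y_k\rightharpoonup y$ and $\|y_k-y\|\to\ell>0$. Take $t>\operatorname{diam}(C)/\ell$ and put

$$z_k=y+t(y_k-y),\qquad x_k=P_Cz_k,\qquad p_k=z_k-x_k.$$

Along a subsequence all the limits in the definition exist, and $\beta\ge t\ell-\operatorname{diam}C>0$. If $\alpha$ were zero, we would have $0\ge\langle p_k,y_k-x_k\rangle\to\|y-x\|^2+t\ell^2$, which is impossible.

For a bounded set $K\subset H$, its Hausdorff measure of noncompactness is

$$\chi(K)=\inf_V\sup_{x\in K}\operatorname{dist}(x,V),$$

where $V$ ranges over the finite-dimensional subspaces, and $\chi(\emptyset)=0$. It is monotone and vanishes exactly on relatively compact sets. It also satisfies $\chi(\overline{\operatorname{co}}(K\cup\{0\}))=\chi(K)$ and $\chi(K+tK')\le\chi(K)+|t|\chi(K')$.

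**Lemma 2.2.** *If $K$ is nonempty and bounded, then $\chi(K)$ is the supremum of the numbers $\ell$ for which there are $x_k\in K$ with $x_k\rightharpoonup x$ and $\|x_k-x\|\to\ell$.*

*Proof.* For such a sequence, $\operatorname{dist}(x_k,V)^2\to\ell^2+\operatorname{dist}(x,V)^2$, so $\ell\le\chi(K)$. Conversely, choose $x_k\in K$ with $\operatorname{dist}(x_k,V_{k-1})\ge\chi(K)-1/k$, where $V_k=\operatorname{span}\{x_1,\dots,x_k\}$. A weak cluster point $x$ lies in the closure of $\bigcup V_k$. Hence $\operatorname{dist}(x,V_{k-1})\to0$ and $\liminf\|x_k-x\|\ge\chi(K)$. $\square$

**Lemma 2.3.** *Let $\rho\in[0,1]$, $\sigma<\rho$ and $\delta=\min\{v,\mu(\rho-\sigma)\}$. Suppose that vectors $d,a,p$ in a real space with a positive semidefinite inner product satisfy*

$$\|a\|\le\mu\|d\|,\qquad\langle a,d\rangle\ge v\|d\|^2-u\|a\|^2,\qquad\langle p,d\rangle\ge\rho\|p\|\|d\|.$$

*Then $\|a+p\|\ge\frac\delta2\|d\|$.*

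*Proof.* We may assume $\|d\|=1$. Then

$$\|a+p\|\ge\langle a+p,d\rangle\ge v-u\mu\|a\|+\rho\big(\|a\|-\|a+p\|\big).$$

Thus $2\|a+p\|\ge v+(\rho-u\mu)\|a\|$. The right side is affine in $\|a\|\in[0,\mu]$, with endpoint values $v$ and $\mu(\rho-\sigma)$. $\square$

**Lemma 2.4.** *Let $0\le c<\sigma$, and put $\omega=\mu(\sigma-c)/(1+4u\mu)$ and $\mu'=\mu-\omega$. Let $A:H\to H$. Suppose that for every pair $x,y$ there is $e\in H$ with*

$$\|e\|=\|\Delta x\|,\qquad\langle e,\Delta x\rangle\ge-c\|\Delta x\|^2,\qquad\|\Delta A-\mu'e\|\le\omega\|\Delta x\|.$$

*Then $A\in\mathcal A(H)$.*

*Proof.* Since $\sigma<u\mu$, we have $0<\omega<\mu/4$. Normalize $\|\Delta x\|=1$. Then $\mu-2\omega\le\|\Delta A\|\le\mu$, and

$$\langle\Delta A,\Delta x\rangle+u\|\Delta A\|^2\ge-\mu c-\omega+u\mu^2-4u\mu\omega=v.\qquad\square$$

Let $\kappa\ge1$. We call a differentiable function $G:H\to\mathbb R$ *$\kappa$-conditioned* if, for some $m\ge0$, it is $m$-strongly convex and $\nabla G$ is $\kappa m$-Lipschitz. These functions form a convex cone containing the affine functions. With $s=(\kappa+1)m/2$, the standard inequality [20, Theorem 2.1.12] reads

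$$\|\Delta\nabla G-s\Delta x\|^2\le s^2(1-\rho_\kappa^2)\|\Delta x\|^2.\tag{2.3}$$

Expanding the square and using the arithmetic–geometric mean inequality, we obtain

$$\langle\Delta\nabla G,\Delta x\rangle\ge\rho_\kappa\|\Delta\nabla G\|\|\Delta x\|.\tag{2.4}$$

Suppose $C=\{x:g_i(x)\le0,\ 1\le i\le N\}$, where the $g_i$ are convex and continuously differentiable, and let $\hat x$ be a *Slater point*, that is, $g_i(\hat x)<0$ for all $i$. Then every $p\in N_Cx$ has the form

$$p=\sum_i\lambda_i\nabla g_i(x),\qquad\lambda_i\ge0,\qquad\sum_i\lambda_i|g_i(\hat x)|\le\langle p,x-\hat x\rangle.\tag{2.5}$$

This is the multiplier rule. The last inequality follows from convexity and $\lambda_ig_i(x)=0$.

A *halving procedure of cost $n$* for $F:H\to H$ is a rule which, given $x,y\in H$, returns $x^+$ with $\|Fx^+-y\|\le\frac12\|Fx-y\|$ after at most $n$ evaluations of the data. The next lemma is a quantitative form of Campanato's principle [17].

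**Lemma 2.5.** *Suppose that $F$ has a halving procedure of cost $n$, that $F'-F$ can be evaluated at cost $O(1)$, and that $\|\Delta F'-\Delta F\|\le q\|\Delta F\|$ for all pairs, where $0\le q<1$. Then $F'$ has a halving procedure of cost $O\big(\frac{n+1}{1-q}\log\frac2{1-q}\big)$.*

*Proof.* Put $E=F'-F$, $R=\|F'x-y\|$ and $\eta=(1-q)/4$. Starting from $x$, apply the procedure for $F$ with target $y-Ex$ a total of $\lceil\log_2(1/\eta)\rceil$ times. The result $x'$ satisfies $\|Fx'+Ex-y\|\le\eta R$. Hence $\|Fx'-Fx\|\le(1+\eta)R$, and

$$\|F'x'-y\|\le\eta R+q(1+\eta)R\le\tfrac{1+q}2R.$$

Repeating this $\lceil2/(1-q)\rceil$ times halves the error. $\square$

**Lemma 2.6.** *There are constants $\Lambda\ge1$ and $\gamma\in(0,1]$ with the following properties.*

(i) (Benyamini and Sternfeld [21]) *Some $\Lambda$-Lipschitz self-map $T$ of the closed unit ball of $\ell^2$ satisfies $\|z-Tz\|\ge\gamma$ for all $z$.*

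(ii) (Rubinstein [22]; for the ball, see [23, Theorems 1.17 and 5.1]) *A deterministic algorithm that finds $z$ with $\|z-Tz\|\le\gamma$ for every $\Lambda$-Lipschitz self-map $T$ of the Euclidean unit ball of $\mathbb R^n$ needs $2^{\Omega(n)}$ evaluations of $T$ in the worst case.*

## 3. MAIN RESULTS

**Theorem 3.1.** *Let $C$ be a noncompact bounded closed convex subset of $H$.*

(i) *If $v>u\mu^2-\rho(C)\mu$, then $VI(C,A)$ is nonempty and compact for every $A\in\mathcal A(C)$. Moreover, every sequence in $C$ whose residuals tend to zero has a subsequence converging strongly to a solution.*

(ii) *If $v<u\mu^2-\rho(C)\mu$, then $VI(C,A)$ is noncompact for some $A\in\mathcal A(H)$.*

*Proof.* (i) The hypothesis says that $\sigma<\rho:=\rho(C)$. Let $\delta$ be as in Lemma 2.3. For $s\ge0$, $y\in H$ and $K\subset H$, put

$$S_s(y)=\{x\in C:y\in Ax+sx+N_Cx\},\qquad S_s(K)=\bigcup_{y\in K}S_s(y).$$

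Call $s\ge0$ *good* if, for every continuous $h:C\to H$ with relatively compact range, there is $x\in C$ with $x\in S_s(h(x))$.

*Step 1. For every $s\ge0$ and every bounded $K$,*

$$\chi(S_s(K))\le\tfrac2\delta\chi(K).\tag{3.1}$$

Let $y_k\in K$ and $x_k\in S_s(y_k)$, with $x_k\rightharpoonup x$ and $\|x_k-x\|\to\alpha>0$. The vectors $p_k=y_k-Ax_k-sx_k\in N_Cx_k$ are bounded. Pass to a subsequence along which $Ax_k\rightharpoonup w$, $p_k\rightharpoonup p$, and all inner products among

$$d_k=x_k-x,\qquad a_k=Ax_k-w,\qquad q_k=p_k-p$$

converge. Their limits define a positive semidefinite inner product on the span of the three sequences $d,a,q$.

By (1.2) and (2.2), the pair $d,a$ satisfies the first two hypotheses of Lemma 2.3. Definition 2.1 gives $\langle q,d\rangle\ge\rho\|q\|\|d\|$, the case $\|q\|=0$ being trivial. Therefore

$$\langle q+sd,d\rangle\ge\rho(\|q\|+s\|d\|)\|d\|\ge\rho\|q+sd\|\|d\|.$$

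If $y$ is the weak limit of $y_k$, then $y_k-y=a_k+q_k+sd_k$. Lemma 2.3 yields $\lim\|y_k-y\|\ge\delta\alpha/2$, and (3.1) follows from Lemma 2.2.

*Step 2. Every $s>\mu$ is good.* The mapping $A+sI$ is Lipschitz and strongly monotone. Hence $S_s:H\to C$ is single-valued, everywhere defined and Lipschitz. Schauder's theorem applies to $S_s\circ h$.

*Step 3. If $s$ is good, $s'\ge0$ and $|s-s'|\le\delta/4$, then $s'$ is good.* Given $h$, put $f(x)=h(x)+(s-s')x$ and define the bounded sets

$$K_0=\overline{\operatorname{co}}\big(f(C)\cup\{0\}\big),\qquad K_{n+1}=\overline{\operatorname{co}}\big(f(S_s(K_n))\cup\{0\}\big).$$

By (3.1),

$$\chi(K_{n+1})\le|s-s'|\,\chi(S_s(K_n))\le\tfrac12\chi(K_n).$$

So $K=\bigcap_nK_n$ is compact and convex, contains $0$, and satisfies $f(S_s(K))\subset K$.

Since $s$ is good, there is $x\in S_s(P_Kf(x))$. Then $x\in S_s(K)$, so $f(x)\in K$ and $P_Kf(x)=f(x)$. Thus $x\in S_s(f(x))$, which means $x\in S_{s'}(h(x))$.

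*Step 4. Conclusion.* By Steps 2 and 3, $s=0$ is good. Taking $h=0$ shows that $VI(C,A)=S_0(0)$ is nonempty. If $\operatorname{res}(x_k)\to0$, then (2.1) gives $x_k'\in S_0(y_k)$ with $x_k'-x_k\to0$ and $y_k\to0$. By (3.1), the set $\{x'_k\}$ is relatively compact. Its cluster points are solutions, because the residual is continuous. Applied to sequences of solutions, this also proves compactness.

(ii) Choose a normal sequence with cosine $c<\sigma$, and take $\omega,\mu'$ from Lemma 2.4. After multiplying all $p_k$ by one positive constant, we may assume $\beta=\mu'\alpha$.

If $c<1$, the vectors

$$\frac{x_k-x}{\alpha}\qquad\text{and}\qquad\frac1{\sqrt{1-c^2}}\Big(\frac{p_k-p}\beta-c\,\frac{x_k-x}\alpha\Big)$$

are weakly null and asymptotically orthonormal. Passing to a subsequence and applying the Gram–Schmidt process, we obtain an orthonormal system $\{e_k,f_k\}$ with

$$x_k-x-\alpha e_k\to0,\qquad p_k-p-\beta\big(ce_k+\sqrt{1-c^2}\,f_k\big)\to0.$$

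If $c=1$, the same holds with the $f_k$ omitted.

Let $U$ be the orthogonal operator that acts on each plane $\operatorname{span}\{e_k,f_k\}$ as the rotation taking $e_k$ to $-ce_k-\sqrt{1-c^2}f_k$, and as the identity on the orthogonal complement. When $c=1$, use $Ue_k=-e_k$ in place of the rotations. Then $\langle Uz,z\rangle\ge-c\|z\|^2$ for all $z$, and

$$r_k:=\mu'U(x_k-x)+p_k-p\to0.$$

Pass to a further subsequence with $\sum_k\|r_k\|\le\omega\alpha$ and $\|x_k-x_j\|\ge\alpha$ for $j\ne k$. Define

$$Az=\mu'U(z-x)-p-\sum_k\max\Big\{0,1-\frac{\|z-x_k\|}\alpha\Big\}r_k.$$

The sum is $\omega$-Lipschitz, so $A\in\mathcal A(H)$ by Lemma 2.4. Also $Ax_k=-p_k$. Thus $VI(C,A)$ contains the separated sequence $\{x_k\}$. $\square$

The next result shows that $\rho(C)>0$ for familiar sets. Part (ii) is a curvature pinching condition, and $B(x,r)$ denotes a closed ball.

**Proposition 3.2.** *Let $\dim H=\infty$ and let $C$ be bounded. Then $\rho(C)\ge\rho_\kappa$ in each of the following cases.*

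(i) *$C=\{g_1\le0,\dots,g_N\le0\}$, where the $g_i$ are $\kappa$-conditioned and have a Slater point.*

(ii) *There are $0<r\le R$ with $R/r=\kappa$ such that each $x\in\partial C$ has a unit vector $n_x$ with $B(x-rn_x,r)\subset C\subset B(x-Rn_x,R)$.*

(iii) *$C=\{x:\langle Qx,x\rangle\le1\}$, where $Q$ is bounded, self-adjoint, positive and invertible, and $\kappa=b/a$, where $a$ and $b$ are the least and greatest points of the essential spectrum of $Q$.*

In case (iii) we call $\kappa$ the *essential condition number* of the ellipsoid $C$.

*Proof.* Let $(x_k,p_k)$ be a normal sequence with cosine $c$. We pass to subsequences freely.

(i) By (2.5), the multipliers of $p_k$ are bounded, so we may assume that they converge to some $(\lambda_i)$. Then $p_k-\nabla G(x_k)\to0$ for the $\kappa$-conditioned function $G=\sum\lambda_ig_i$. By (2.4) and (2.2), $c\ge\rho_\kappa$.

(ii) Let $x,y\in\partial C$. The inclusion $B(x-rn_x,r)\subset B(y-Rn_y,R)$ gives $\|x-y-rn_x+Rn_y\|\le R-r$. Square this and add the same inequality with $x$ and $y$ exchanged. The result is

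$$(R+r)\langle x-y,n_x-n_y\rangle\ge\|x-y\|^2+rR\|n_x-n_y\|^2\ge2\sqrt{rR}\,\|x-y\|\|n_x-n_y\|.$$

The inner ball shows that $N_Cx\subset\mathbb R_+n_x$. Since $\beta>0$, we may assume $x_k\in\partial C$ and $p_k=t_kn_{x_k}$ with $t_k$ convergent. Now (2.2) gives $c\ge\rho_\kappa$.

(iii) Put $Q'=\varphi(Q)$, where $\varphi(\lambda)=\min\{b,\max\{a,\lambda\}\}$. Then $aI\le Q'\le bI$, and $Q-Q'$ is compact. We have $p_k=t_kQx_k$ with $t_k\to t\ge0$, so $p_k-p-tQ'(x_k-x)\to0$. Apply (2.4) to $G(z)=\frac12\langle Q'z,z\rangle$. $\square$

We now show that one smooth boundary point limits the range of existence. Beyond that limit, the problem can encode an arbitrary Lipschitz fixed point problem.

**Theorem 3.3.** *Let $0<a\le b$ and $\kappa=b/a$, and suppose that $v<u\mu^2-\rho_\kappa\mu$.*

(i) *Let $C=\{g\le0\}$, where $g:H\to\mathbb R$ is convex and continuously differentiable. Suppose that $g(x_0)=0$ and $\nabla g(x_0)\ne0$, and that $\nabla g$ has at $x_0$ a self-adjoint Fréchet derivative $Q$ whose essential spectrum contains $a$ and $b$. Then $\inf_C\operatorname{res}>0$ for some $A\in\mathcal A(H)$.*

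(ii) *Let*

$$C_n=\{(\xi_1,\xi_2,\zeta)\in\mathbb R^n\times\mathbb R^n\times\mathbb R:\|\xi_1\|^2+\kappa\|\xi_2\|^2+\zeta^2\le1\}.$$

*There are $\varepsilon_0,L_0>0$, depending only on $u,v,\mu,\kappa$, with the following property. A deterministic algorithm that finds $x\in C_n$ with $\operatorname{res}(x)\le\varepsilon_0$ for every $A\in\mathcal A(\mathbb R^{2n+1})$ with $\|A0\|\le L_0$ needs $2^{\Omega(n)}$ evaluations of $A$ in the worst case.*

*Proof.* Take $\omega,\mu'$ from Lemma 2.4 with $c=\rho_\kappa<\sigma$, and $\Lambda,\gamma$ from Lemma 2.6. Let $E$ be $\ell^2$ or $\mathbb R^n$, and let $T$ be a $\Lambda$-Lipschitz self-map of its closed unit ball $\mathbb B$.

Real $2\times2$ matrices act on $E^2$ in the usual way. For $w\in\mathbb R^2$, $\xi\in E^2$ and $z\in E$, write $w^{\top}\xi=w_1\xi_1+w_2\xi_2$ and $w\otimes z=(w_1z,w_2z)$.

*Step 1. A model on $E^2$.* Let $R_\theta$ be the rotation through $\theta$. Put $D=\operatorname{diag}(a,b)$, $\tau=\mu'/\sqrt{ab}$ and $M_\theta=\mu'R_\theta+\tau D$. Then

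$$\det M_\theta=2\mu'^2\Big(1+\frac{\cos\theta}{\rho_\kappa}\Big).$$

So $M_\theta$ is invertible for $0\le\theta<\theta_*:=\arccos(-\rho_\kappa)$ and singular at $\theta_*$. Choose $\theta_1\in(0,\theta_*)$ such that the least singular value $s_1$ of $M_{\theta_1}$ satisfies $s_1\Lambda\le\omega/2$. Choose unit vectors $w,w'\in\mathbb R^2$ with $w'^{\top}M_{\theta_1}=s_1w^{\top}$.

Let $s_0>0$ be the minimum over $[0,\theta_1]$ of the least singular value of $M_\theta$, and put $t_1=2s_1/s_0$. Define $\theta(t)=\theta_1$ for $0\le t\le t_1$, and

$$\theta(t)=\max\Big\{0,\ \theta_1-\frac\omega{2\mu}\log\frac t{t_1}\Big\}\quad\text{for }t\ge t_1.$$

Finally, put

$$z(\xi)=P_{\mathbb B}(w^{\top}\xi),\qquad\Phi\xi=\mu'R_{\theta(\|\xi\|)}\xi-s_1\,w'\otimes Tz(\xi).$$

We record three properties of $\Phi$. First, if $\|\xi\|\ge\|\xi'\|$, then the inequality $t'\log(t/t')\le t-t'$ gives

$$\begin{aligned}\|\Phi\xi-\Phi\xi'-\mu'R_{\theta(\|\xi\|)}(\xi-\xi')\|&\le\mu'\big|\theta(\|\xi\|)-\theta(\|\xi'\|)\big|\,\|\xi'\|+s_1\Lambda\|\xi-\xi'\|\\&\le\omega\|\xi-\xi'\|.\end{aligned}\tag{3.2}$$

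Second, $\theta(t)=0$ for $t\ge t_1e^{2\pi\mu/\omega}$. Hence, for all $\xi$,

$$\|\Phi\xi-\mu'\xi\|\le L:=2\mu t_1e^{2\pi\mu/\omega}+s_1.\tag{3.3}$$

Third,

$$\|\Phi\xi+\tau D\xi\|<s_1\gamma\quad\Longrightarrow\quad\|z(\xi)-Tz(\xi)\|<\gamma.\tag{3.4}$$

Indeed, if $\|\xi\|\ge t_1$, the norm on the left is at least $s_0t_1-s_1=s_1$. If $\|\xi\|<t_1$, then $w'^{\top}(\Phi\xi+\tau D\xi)=s_1(w^{\top}\xi-Tz(\xi))$. Since $Tz(\xi)\in\mathbb B$, we have $\|z(\xi)-Tz(\xi)\|\le\|w^{\top}\xi-Tz(\xi)\|$, and (3.4) follows.

*Step 2. Placing the model at $x_0$.* Consider case (i), with $E=\ell^2$. Translate so that $x_0=0$, and put

$$\nu=\nabla g(0),\qquad\eta=\frac{s_1\gamma\mu'}{4\tau(L+1)}.$$

The spectral subspaces of $Q$ for neighborhoods of $a$ and of $b$ are infinite-dimensional. We can therefore choose inductively an orthonormal system $\{e_k,f_k\}_{k\ge1}$, orthogonal to $\nu$, with

$$\|Qe_k-ae_k\|\le2^{-k}\eta,\qquad\|Qf_k-bf_k\|\le2^{-k}\eta.$$

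Identify its closed span with $E^2$, and let $\Pi$ be the orthogonal projection onto it. Then $\Pi\nu=0$ and $\|Q\Pi-D\Pi\|\le\eta$. Taking adjoints gives $\|\Pi Q-D\Pi\|\le\eta$.

For $r\in(0,1]$, define

$$Ax=r\,\Phi(\Pi x/r)+\mu'(x-\Pi x)-\tau\nu.\tag{3.5}$$

We have $\cos\theta\ge-\rho_\kappa$ on $[0,\theta_1]$. So (3.2) and Lemma 2.4, with $e=R_\theta\Pi\Delta x+(I-\Pi)\Delta x$, show that $A\in\mathcal A(H)$.

*Step 3. Approximate solutions yield approximate fixed points.* Put $c_1=\min\{1,s_1\gamma/4\}$. Suppose that $x\in C$, $p\in N_Cx$ and $y=Ax+p$ satisfy $\|y\|\le c_1r$. By (3.3),

$$\|\mu'x+(p-\tau\nu)\|\le(L+1)r.$$

Since $\tau\nu\in N_C0$, we have $\langle p-\tau\nu,x\rangle\ge0$. Hence both $\mu'\|x\|$ and $\|p-\tau\nu\|$ are at most $(L+1)r$.

As $\nu\ne0$, there is a Slater point, so $p=t\nabla g(x)$ with $t\ge0$. From $\nabla g(x)=\nu+Qx+o(r)$ we get $t=\|p\|/\|\nabla g(x)\|=\tau+O(r)$, and then

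$$\Pi p=\tau\Pi Qx+o(r).$$

These error terms are uniform in $x$, $p$ and $T$. With $\xi=\Pi x/r$ we have $\Pi y=r\Phi\xi+\Pi p$. Therefore

$$\|\Phi\xi+\tau D\xi\|\le c_1+\frac{\tau\eta(L+1)}{\mu'}+o(1)\le\frac{s_1\gamma}2+o(1)\quad\text{as }r\to0.$$

Fix $r$ so small that the right side is less than $s_1\gamma$, and put $\varepsilon_0=c_1r/(1+\mu)$. By (2.1) and (3.4), every $x\in C$ with $\operatorname{res}(x)\le\varepsilon_0$ yields a point

$$z=z\big(\Pi P_C(x-Ax)/r\big)\quad\text{with}\quad\|z-Tz\|<\gamma.\tag{3.6}$$

For the map $T$ of Lemma 2.6(i), no such point exists. This proves (i).

*Step 4. Proof of (ii).* Take $a=1$, $b=\kappa$, $E=\mathbb R^n$ and $g(x)=\frac12(\langle Qx,x\rangle-1)$ with $Q=\operatorname{diag}(I,\kappa I,1)$. Let $x_0=\nu=(0,0,1)$, and let $\Pi$ be the projection onto the first two blocks. Translate $x_0$ to the origin and define $A$ by (3.5).

Now $\Pi Q=D\Pi$ and $\nabla g$ is affine. So Step 3 applies with all constants, including $r$ and $\varepsilon_0$, independent of $n$. By (3.3), the norm of $A$ at the center of $C_n$ is at most $L_0:=\mu+\tau+L$. Each evaluation of $A$ needs one evaluation of $T$, and (3.6) needs one more. The claim follows from Lemma 2.6(ii). $\square$

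**Corollary 3.4.** *Let $C$ be an infinite-dimensional ellipsoid as in Proposition 3.2(iii), with essential condition number $\kappa$. Then $\rho(C)=\rho_\kappa$. If*

$$v>u\mu^2-\frac{2\sqrt\kappa}{1+\kappa}\,\mu,$$

*then $VI(C,A)\ne\emptyset$ for every $A\in\mathcal A(C)$. If the reverse strict inequality holds, then $\inf_C\operatorname{res}>0$ for some $A\in\mathcal A(H)$.*

*Proof.* Existence follows from Theorem 3.1 and Proposition 3.2. Nonexistence follows from Theorem 3.3(i), applied at any boundary point. If $\rho(C)>\rho_\kappa$, then Theorems 3.1(i) and 3.3(i) would contradict each other for parameters with $\rho_\kappa<\sigma<\rho(C)$. $\square$

We turn to computation when $\sigma<\rho_\kappa$. Dividing $A$ by $\mu$ replaces $(u,v,\mu)$ by $(u\mu,v/\mu,1)$ and preserves $\sigma$. If $\sigma<0$, we may decrease $v$ until $\sigma=0$. A strongly convex constraint with a Slater point can be normalized as below by translation and scaling. The space $H$ may now have any dimension.

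**Theorem 3.5.** *Let $C=\{g\le0\}$, where $g$ is $1$-strongly convex, $\nabla g$ is $\kappa$-Lipschitz and $\min g=g(0)=-\frac12$. Let $A\in\mathcal A(H)$, with $\mu=1$ and $0\le\sigma<\rho_\kappa$, and put $\delta=\min\{v,\rho_\kappa-\sigma\}$. Given these constants and $\varepsilon\in(0,1)$, a deterministic algorithm finds $x\in C$ with $\operatorname{res}(x)\le\varepsilon$ using*

$$O\Big(\delta^{-6}\log^2\frac{2+\|A0\|}{\delta\varepsilon}\Big)$$

*evaluations of $A$, $g$ and $\nabla g$. The implied constant is absolute.*

*Proof.* Note that $\delta\le1$, $\sigma\le1-\delta$ and $\kappa\le4/\delta^2$. For any $\kappa$-conditioned $G$, Lemma 2.3 and (2.4) give

$$\|\Delta(A+\nabla G)\|\ge\tfrac\delta2\|\Delta x\|.\tag{3.7}$$

*Step 1. If $G$ is $\kappa$-conditioned with known $m$, then $A+\nabla G$ has a halving procedure of cost $O(\delta^{-6})$.* Put $\bar s=1+\delta/2$. We apply Lemma 2.5 three times, normalizing $\|\Delta x\|=1$ and writing $a=\|\Delta A\|\in[0,1]$.

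(a) For $s\ge\bar s$, take $F=sI$ and $F'=A+sI$. The mapping $F$ can be inverted exactly, and $q=1/\bar s\le1-\delta/3$ is admissible.

(b) For $0\le s<\bar s$, take $F=A+\bar sI$ and $F'=\frac\delta{18}(A+sI)$. By (1.2),

$$\langle\Delta A+\bar s\Delta x,\Delta A+s\Delta x\rangle\ge a^2+(s+\bar s)(v-ua^2)+s\bar s.$$

The right side is affine in $a^2$. At $a=0$ it is at least $v\ge\delta$. At $a=1$ it equals $1-\bar s\sigma+s(\bar s-\sigma)\ge\delta/2$. Both vectors on the left have norm at most $3$. Hence

$$\|\Delta F-\Delta F'\|^2\le\|\Delta F\|^2-\frac{\delta^2}{18}+\frac{\delta^2}{36}\le\Big(1-\frac{\delta^2}{324}\Big)\|\Delta F\|^2.$$

A halving procedure for $F'$ gives one for $A+sI$ by rescaling the target.

(c) Take $F=A+sI$ with $s$ as in (2.3), and $F'=A+\nabla G$. Since $\langle\Delta A,\Delta x\rangle\ge v-ua^2\ge-\sigma a$, we have

$$\|\Delta F\|^2\ge a^2-2s\sigma a+s^2\ge s^2(1-\sigma^2).$$

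By (2.3), we may take $q^2=(1-\rho_\kappa^2)/(1-\sigma^2)\le1-\delta^2$.

The resulting cost is $O(\delta^{-5}\log^3(2/\delta))=O(\delta^{-6})$.

*Step 2. The algorithm.* We have $B(0,\kappa^{-1/2})\subset C\subset B(0,1)$, and $\|\nabla g\|\le\kappa$ on $C$. Put

$$F_t=A+t\nabla g,\qquad\bar t=1+\sqrt\kappa\,(1+\|A0\|),\qquad\eta=\frac{\varepsilon\delta}{3(2+\kappa)(2+\kappa\bar t)}.$$

For $t\ge0$, let $x(t)$ be the result of $\lceil\log_2((1+\|A0\|)/\eta)\rceil$ halvings for $F_t$, started at $0$ with target $0$. Since $F_t0=A0$, we have $\|F_tx(t)\|\le\eta$. The mapping $F_{\bar t}$ is $(\bar t-1)$-strongly monotone, so $\|x(\bar t)\|\le\kappa^{-1/2}$ and $x(\bar t)\in C$.

Start with $[l,h]=[0,\bar t]$. While $h-l>\eta$, compute $x(t)$ at $t=(l+h)/2$. Set $h=t$ if $g(x(t))\le0$, and $l=t$ otherwise. On termination, output $x=x(h)$.

Throughout, $x(h)\in C$, and either $l=0$ or $x(l)\notin C$. The number of halvings is $O(\log^2(\bar t/\eta))$, which gives the stated cost.

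*Step 3. The output satisfies $\operatorname{res}(x)\le\varepsilon$.* If $l=0$, then $h\le\eta$, and $\operatorname{res}(x)\le\|Ax\|\le(1+\kappa)\eta\le\varepsilon$.

Otherwise $\|F_lx-F_lx(l)\|\le(2+\kappa)\eta$, so (3.7) gives $\|x-x(l)\|\le2(2+\kappa)\eta/\delta$. The segment from $x$ to $x(l)$ contains a point $\bar x$ with $g(\bar x)=0$, and $\bar x=P_C(\bar x+h\nabla g(\bar x))$. Since $x-Ax=x+h\nabla g(x)-F_hx$, we conclude that

$$\operatorname{res}(x)\le(2+\kappa\bar t)\|x-\bar x\|+\eta\le\tfrac23\varepsilon+\eta\le\varepsilon.\qquad\square$$

With several constraints, the same procedure locates all solutions. This gives an approximate method for the common element problem of [3] in the nonmonotone range.

**Corollary 3.6.** *Let $C=\{g_1\le0,\dots,g_N\le0\}$ be bounded, where the $g_i$ are $\kappa$-conditioned with known constants and a known Slater point $\hat x$. Let $A\in\mathcal A(H)$, $\sigma<\rho_\kappa$ and $\varepsilon\in(0,\frac12)$. With $O(\varepsilon^{-N}\log(1/\varepsilon))$ evaluations of $A$, the $\nabla g_i$ and $P_C$, one can list $O(\varepsilon^{-N})$ points of $C$ such that every point of $VI(C,A)$ is within $\varepsilon$ of the list. The implied constants depend only on $u,v,\mu,\kappa,N$, the numbers $g_i(\hat x)$, and known bounds for $\operatorname{diam}C$ and for $\|A\|$ and $\|\nabla g_i\|$ on $C$.*

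*In particular, if nonexpansive mappings $T_1,\dots,T_J:C\to C$ have a common fixed point in $VI(C,A)$, then testing the list finds $x$ with $\operatorname{res}(x)\le(2+\mu)\varepsilon$ and $\max_j\|x-T_jx\|\le2\varepsilon$.*

*Proof.* For the first assertion, normalize so that $\mu=1$ and $\sigma\ge0$. Put $F_\lambda=A+\sum\lambda_i\nabla g_i$. By (2.5), every solution $x^*$ satisfies $F_{\lambda^*}x^*=0$ for some $\lambda^*$ in a known cube in $\mathbb R^N_+$.

For each $\lambda$ in a grid of mesh $\eta$ in this cube, use Step 1 of the preceding proof, starting from $\hat x$, to find $x(\lambda)$ with $\|F_\lambda x(\lambda)\|\le\eta$. At a grid point nearest to $\lambda^*$ we have $\|F_\lambda x^*\|=O(\eta)$. So $\|x(\lambda)-x^*\|=O(\eta)$ by (3.7). Take $\eta$ to be a small multiple of $\varepsilon$ and list the points $P_Cx(\lambda)$.

The second assertion follows because $\operatorname{res}$ is $(2+\mu)$-Lipschitz and each $I-T_j$ is $2$-Lipschitz. $\square$

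**Remark 3.7.** The problems covered here can have several isolated solutions. Let $C$ be the unit disc in $\mathbb R^2$, $\mu=1$ and $0<\sigma<1$. Put $Ax=R_\theta x-b$, where $\cos\theta=-\sigma$ and $1-\sigma^2<\|b\|^2<1$. Then $A\in\mathcal A(\mathbb R^2)$, and Theorem 3.5 applies. There are exactly three solutions $(R_\theta+tI)^{-1}b$, corresponding to $t=0$ and to the two positive roots of $t^2-2\sigma t+1=\|b\|^2$. Each depends continuously on $b$.

The weak Minty condition used in [10] asks for $x^*$ and $\lambda\ge0$ such that $\langle y,x-x^*\rangle\ge-\lambda\|y\|^2$ whenever $y\in Ax+N_Cx$. Here it fails for every $x^*$ and $\lambda$. To see this, choose a solution $x'\ne x^*$, take $y=-\eta(x'-x^*)$ and the nearby solution $x$ for $b+y$, and let $\eta\downarrow0$.

**Remark 3.8.** Since $\rho_\kappa\to0$ as $\kappa\to\infty$, Corollary 3.4 shows that, whenever $v<u\mu^2$, existence fails on some ellipsoid. Any existence theorem for the whole class (1.2) in that range must therefore depend on $C$.

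We have not decided the case $\sigma=\rho(C)$. For a general set $C$, Theorem 3.1(ii) shows the failure of compactness; we have proved that $\rho(C)$ is the exact threshold for mere existence only for ellipsoids. The exponents in Theorem 3.5 are not claimed to be optimal.
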